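# Federated Best-Policy Identification with $S^{1+o(1)}$ Bits for Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discounted Markov decision process (MDP) with $S$ states whose actions are divided among clients. Each client can sample only its own actions, and the clients must find an $\varepsilon$-optimal policy by talking to a server. In a bandit, each client can reduce its arms to one candidate before it speaks. In an MDP it cannot, because the worth of its actions depends on everyone else's. The standard ways to avoid paying for every action cost $\tilde O(S/(1-\gamma))$ or $\tilde O(S^2)$ bits.

We give a protocol, `Fed-CUT`, that uses $S^{1+o(1)}\,\mathrm{polylog}\frac{1}{(1-\gamma)\varepsilon}$ bits per client, for any number of actions and any partition, and retains the minimax-optimal sample complexity. Since $\Omega(S)$ bits are necessary, samples and bits can be almost optimal at the same time. The proof combines a sparsification theorem for Bellman inequalities with a cutting-plane method that tolerates the resulting noise. The result is information-theoretic: we do not bound local computation.

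## 1 Introduction

Federated learning rests on the hope that work done at the clients can replace communication. Mitra, Pappas and Hassani [1] confirmed this for best-arm identification with disjoint arm-sets. In their algorithm, `Fed-SEL`, each client finds its own best arm in silence and afterwards talks about that arm only. They singled out the extension to MDPs, and the trade-off between communication and PAC guarantees there, as a leading open direction.

The extension meets an immediate obstacle. An action of one client leads to states where other clients' actions may be best, so there is no locally best action. Exchanging Q-tables resolves this, but spends bits on every action. Exchanging value functions takes on the order of $H=1/(1-\gamma)$ iterations. Exchanging only the relevant transition laws takes $S$ numbers per law. This leads to the following question.

*Can clients with arbitrarily large private action sets solve an MDP with about as many bits as it takes to write down one value function?*

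We show that they can, up to a factor $S^{o(1)}$ and logarithms, and that it costs no extra samples.

**Applications with private options.** Consider carriers that offer different services on a common transport network, or teams that own simulators for different controllers of one robot. The state space is shared, while each participant's catalogue of actions is private and may be huge. Our bound does not depend on the sizes of these catalogues.

### 1.1 Contributions

• **Almost-optimal communication.** Theorem 1 gives an $\varepsilon$-optimal policy with $S^{1+o(1)}\mathrm{polylog}(H/\varepsilon)$ bits per client and $\tilde O(H^3/\varepsilon^2)$ samples per action. The bit count does not depend on the number of actions or clients. Proposition 1 gives an $\Omega(S)$ lower bound for all protocols.

• **Sparsification of Bellman inequalities.** Lemma 1 shows that one common shift of the query point makes every violated Bellman inequality compressible to $S^{o(1)}$ coordinates. The shift is chosen without knowing any action.

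• **Cutting planes from noisy cuts.** A compressed inequality need not be valid. We give a cutting-plane method that still stops after almost linearly many cuts.

• **Exact identification.** Theorem 2 extends successive elimination to this setting. Each action is sampled according to its gap from the global optimum.

### 1.2 Related Work

• **Federated reinforcement learning.** Federated Q-learning achieves a linear speedup when all clients sample a common MDP [2, 3], and it can be made robust to adversarial clients [5]. Salgia and Chi [4] attain the optimal sample complexity with $\tilde O(SAH)$ bits per client, where $A$ is the number of actions per state. They prove a matching lower bound for Q-learning with intermittent averaging. Our protocol lies outside that class.

• **Distributed planning and linear programming.** In our model, distributed value iteration [6] with rounding uses $\tilde O(SH)$ bits per client. Cutting-plane protocols for linear programs (see [7]) use $\tilde O(S^2)$. We know of no better published bound that is free of $A$.

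The closest result is that of Blikstad et al. [8]; see also [9]. They solve bipartite matching and negative-weight shortest paths with nearly linear communication, using cutting planes whose constraints involve two variables each. Stochastic transitions make the constraints dense, and this is the difficulty we overcome.

• **Borrowed tools.** The equal-mass cells in Lemma 3 come from semi-discrete optimal transport [13]. Their use here was suggested by the balanced points of Chen, Li and Yannakakis [12]. We pass from Euclidean to $L_p$ norms by the series representation of stable laws, as in [14], with a subspace argument in the spirit of [15]. Our cutting-plane method draws on rescaling algorithms [20] and online leverage scores [19]. Its analysis uses minimax duality for regret [17], sequential chaining [16] and Maurey's sampling argument [18]. The statistical bounds are those of [10, 11].

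## 2 Problem Formulation

The MDP has states $[S]$, discount factor $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. We assume $S\ge16$, adding dummy states if needed. The nonempty action set of each state is partitioned arbitrarily among $N$ clients, and no state has more than $A$ actions.

The owner of $(s,a)$ knows its reward $r(s,a)\in[0,1]$ and can draw independent samples from $P(\cdot\mid s,a)$. Nobody else needs to know that the action exists. We write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions.

Each client has a two-way link to a server, and we count all bits on that link. Local computation is free.

**Problem 1 (Federated Best-Policy Identification).** *Given $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, the server must name one client for each state, and that client must fix one of its actions there. With probability at least $1-\delta$, the resulting policy $\pi$ must satisfy $V^\pi\ge V^*-\varepsilon$ at every state.*

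Sending the action labels to the server would cost another $O(S\log A)$ bits. With one decision state and two absorbing states, the model contains the Bernoulli case of [1].

**Comparison with the bandit setting.** Two observations replace the notion of a locally best arm.

- **Observation 1:** $V^*$ is the least vector $W$ such that $W(s)\ge r(s,a)+\gamma\sum_uP(u\mid s,a)W(u)$ for all $(s,a)$. A client can test a proposed $W$ against all its actions in silence.
- **Observation 2:** Each of these inequalities compares one coordinate with an average of coordinates. This structure is what makes them compressible.

Throughout, $|\cdot|$ is the Euclidean norm, logarithms are natural, and $C,C_1,C_2,C_3\ge1$ are absolute constants.

## 3 Federated Sparse Cuts

Put $n=S+1$ and $d=n+1$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^d$. A **Bellman row** is a positive multiple of a nonzero vector of the form
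$$b=e_s-\sum_{u=1}^nP_ue_u-re_0,$$
where $s\in[n]$, $P$ is a probability vector and $r\in\mathbb R$.

Our main subroutine seeks $x$ with $\langle b,x\rangle>0$ for all rows held by the clients. The rows have **margin** $\rho\in(0,1]$ if some unit vector $x^*$ satisfies $\langle b,x^*\rangle\ge\rho|b|$ for all of them.

**Example.** Take a random walk on a line, with wide symmetric jumps. Replacing a jump law by a few samples creates a drift, which accumulates over a long horizon. A better message preserves the mean jump exactly and samples only what remains. Lemma 1 does this in general, with $O(\log n)$ directions preserved exactly.

### Sparsification

Set
$$q=\max\Big\{4,\Big\lceil\sqrt{\log d/\log\log d}\Big\rceil\Big\},\qquad p=\frac q{q-1},\qquad L=C_1q\log^4n.$$
Call a norm on $\mathbb R^d$ an **$L_p$-norm** if $\|v\|^p=\mathbb E|\langle v,g\rangle|^p$ for some random vector $g$.

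**Lemma 1.** *For every $L_p$-norm there is $\phi\in\mathbb R^d$ with the following property. Every Bellman row $b$ satisfies $J(b):=\langle b,\phi\rangle+L\|b\|\ge0$. Moreover, for every integer $k\ge1$ there is a random vector $\hat b$, with at most $k+11\log n+2$ nonzero entries, such that*
$$\mathbb E\hat b=b,\qquad \|\hat b-b\|\le2J(b),\qquad \mathbb E\|\hat b-b\|^p\le8k^{1-p}J(b)^p.$$

### The shared state

Given $\rho$, let $\ell=\log(d/\rho)$ and
$$T=\big\lceil(C_3dL^2\ell^5)^{q/(q-2)}\big\rceil,\quad k=\lceil(4000L)^q\rceil,\quad m=d+2T,\quad B=m^{1/q},\quad \kappa=T^{-1/p},$$
$$\beta=\frac1{1000C_2B\log^2T},\qquad \sigma=\frac\beta{6L},\qquad \Lambda=\frac{8\sqrt d}{\rho\sigma\beta},\qquad \iota=\frac{\kappa\sigma}{1500d}.$$

In round $t\le T$, two vectors $\tilde b_t,\tilde b'_t$ are broadcast. Define
$$M_t=I+\sum_{i<t}\big(\tilde b_i\tilde b_i^\top+\tilde b'_i\tilde b_i'^{\top}\big),\qquad |v|_t^2=v^\top M_t^{-1}v+|v|^2/\Lambda^2.$$
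A transcript is **admissible** if $\tilde b_t,\tilde b'_t\in\iota\mathbb Z^d$ and $|\tilde b_t|_t,|\tilde b'_t|_t\le\beta$ for all $t$. There are finitely many admissible transcripts.

Let $w_1,\dots,w_m$ be the list $\beta e_0,\dots,\beta e_n,\tilde b_1,\tilde b'_1,\tilde b_2,\tilde b_2',\dots$. For $z\in\mathbb R^m$, put
$$X_tz=M_t^{-1}\sum_{j\le d+2t-2}z_jw_j,\qquad Y_tz=\big(\langle\tilde b_t,X_tz\rangle,\langle\tilde b'_t,X_tz\rangle\big).$$
We regard each $z$ in $\mathcal Z=\{z:\|z\|_1\le B\}$ as an expert who proposes the solution $X_tz$ in round $t$. The expert then earns $f(Y_tz)$, where
$$f(y,y')=y+|y-y'|^p-\tfrac16|y|^p.$$

**Lemma 2.** *There is a rule that maps the first $t-1$ rounds of an admissible transcript to a finitely supported distribution $\nu_t$ on $\mathcal Z$, such that every admissible transcript satisfies*
$$\max_{z\in\mathcal Z}\sum_{t=1}^Tf(Y_tz)\le\sum_{t=1}^T\mathbb E_{z\sim\nu_t}f(Y_tz)+0.002.$$

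The norm used in round $t$ is given by
$$\|v\|_{(t)}^p=\mathbb E_{z\sim\nu_t}|\langle v,X_tz\rangle|^p+\big(\kappa|v|_t/\sigma\big)^p.\tag{1}$$
This is an $L_p$-norm: the second term is represented by a Gaussian vector, and the sum by a rescaled mixture. Let $\phi_t$ be the vector that Lemma 1 assigns to it, chosen by a rule fixed in advance.

> **Algorithm 1: Sparse cutting planes**
>
> For $t=1,\dots,T$:
> 1. Everyone computes $x_t=\mathbb E_{z\sim\nu_t}X_tz+\dfrac{\kappa^{p-1}}{12L}\phi_t$ from the transcript.
> 2. Each client sends one bit, saying whether it holds a row $b$ with $\langle b,x_t\rangle\le0$. If none does, **return** $x_t$.
> 3. The server calls on the first such client. It picks such a row by a fixed rule and scales it to a row $b_t$ with $\max\{\|b_t\|_{(t)},\langle b_t,\phi_t\rangle/L\}=\kappa$.
> 4. The client draws two independent sparsifications of $b_t$ by Lemma 1. It rounds each entry, independently and without bias, to a neighbouring multiple of $\iota$. It sends the results $\tilde b_t,\tilde b'_t$, and the server broadcasts them.
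>
> If nothing has been returned, **fail**.

> **Algorithm 2: `Fed-CUT`**
>
> Let $\varepsilon'=\varepsilon/(108SH^2)$, $\rho=\varepsilon'/(6SH^3)$ and $K=\lceil\log_2(H/\varepsilon')\rceil$.
>
> **Phase I: Local sampling.** Each client samples each of its actions $\lceil CH^3\varepsilon^{-2}\log(CSAH/\delta)\rceil$ times. With $\hat P$ the empirical law, it forms the rows
> $$e_s-\gamma\sum_{u\le S}\hat P(u\mid s,a)e_u-(1-\gamma)e_n-r(s,a)e_0.$$
>
> **Phase II: Finding the values.** Start with $W\equiv H$ and the interval $[0,H]$. Repeat $K$ times:
> 1. Let $U$ be the midpoint. For this step, give client 1 the extra rows $e_0$ and $e_n-\frac1S\sum_{s\le S}e_s+Ue_0$.
> 2. Run Algorithm 1 independently up to $\lceil\log_2(2K/\delta)\rceil$ times.
> 3. If a run returns $x$, set $W(s)=(x_s-x_n)/x_0$ and keep the lower half of the interval. Otherwise keep the upper half.
>
> **Phase III: Choosing actions.** At each state where it has actions, a client picks one that maximizes $r(s,a)+\gamma\sum_u\hat P(u\mid s,a)W(u)$ to within $\varepsilon'$. It reports this value to within $\varepsilon'$. The server names the client with the largest report.

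**Description of `Fed-CUT`.** Coordinate $n$ is a terminal state that models discounting, and coordinate $0$ makes the inequalities homogeneous. Phase II bisects on the average of $W$.

The three terms of $f$ have separate roles. The first favours experts who satisfy the cuts. The second favours experts on whom the two sparsifications disagree, so that the norm (1) demands more accuracy there. The third keeps that norm from growing so large that the scaled cuts become negligible.

## 4 Performance Guarantees for `Fed-CUT`

### 4.1 A Limit for All Protocols

**Proposition 1.** *Let $N\ge2$ and $\varepsilon<1$. For every protocol that solves Problem 1 and every client, there is an instance on which that client's link carries $\Omega(S)$ bits in the worst case.*

### 4.2 Main Result and Discussion

Let $\Psi(S)=\exp\big(C\sqrt{\log S\log\log S}\big)=S^{o(1)}$.

**Theorem 1.** *For every MDP and every partition of its actions, `Fed-CUT` has the following properties.*

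- ***(Consistency)*** *With probability at least $1-\delta$, its policy satisfies $V^\pi\ge V^*-\varepsilon$.*
- ***(Communication-Complexity)*** *In every execution, each link carries at most*
$$S\,\Psi(S)\,\log^C(2H/\varepsilon)\,\log(1/\delta)\quad\text{bits}.\tag{2}$$
- ***(Sample-Complexity)*** *Each action is sampled $O\big(H^3\varepsilon^{-2}\log(SAH/\delta)\big)$ times, by its owner.*

*If the clients know their own transition laws, the first two statements hold without sampling, even for infinite action sets.*

The proof is in Appendix A. We note some consequences.

• (**No trade-off between samples and bits**) The sample bound matches, up to logarithms, the minimax lower bound for a single learner with access to every action [11]. The bit bound matches Proposition 1 up to $\Psi(S)$ and logarithms.

• (**Benefit of Local Computation**) The bound (2) does not contain $A$. An action causes traffic in Phase II only when it is chosen as a cut. Indeed, the total length of all cuts, summed over all clients, is also at most (2).

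• (**A common MDP**) Suppose that $N\le SA$ clients have generative models for the same MDP. They can divide the state-action pairs evenly. Each then draws $\tilde O(SAH^3/(N\varepsilon^2))$ samples, as in [4], while the communication bound changes from $\tilde O(SAH)$ to (2).

**Proof Sketch for Theorem 1.** By Lemma 1, a violated row either has an accurate sparse version or is violated deeply enough to absorb the error. So in every round, either $\nu_t$ earns a negative gain or $\det M_t$ grows. Lemma 2 limits the first case, since the expert $z=0$ earns zero.

If the determinant keeps growing, some cut must become long. By the margin assumption, the expert who proposes a multiple of $x^*$ then earns a constant, which again contradicts Lemma 2. Experts cost a factor $T^{O(1/q)}$ and messages cost a factor $L^{O(q)}$. Our choice of $q$ balances the two.

**Potential Refinements.** The rule in Lemma 2 comes from the minimax theorem, and we do not know how to compute it in polynomial time. The protocol uses $S^{1+o(1)}$ short rounds, up to logarithms. Its constants are large, so the advantage is asymptotic.

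## 5 Exact Best-Policy Identification

As in [1], we now ask for the exact optimum. Assume the optimal policy is unique. Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and let $\Delta$ be the minimum of $1$ and all positive gaps. We combine `Fed-CUT` with action elimination [23].

> **Algorithm 3: `Fed-CUT` with elimination**
>
> For $j=1,2,\dots$:
> 1. Run Phases I and II on the surviving actions, with fresh samples, accuracy $2^{-j}$ and confidence parameter $\delta/(4j^2)$.
> 2. Each client discards its actions with $W(s)-r(s,a)-\gamma\sum_u\hat P(u\mid s,a)W(u)>4\cdot2^{-j}$.
> 3. For each state, each client reports whether it has zero, one or more actions left. Stop if every state has exactly one in total. Abort if some state has none.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 3 stops with the optimal policy, each link carries at most $S\Psi(S)\log^C(2H/\Delta)\log(1/\delta)$ bits, and each $(s,a)$ is sampled*
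$$O\left(\frac{H^3\log(SAH/(\delta\Delta))}{\min\{1,\max\{\Delta(s,a),\Delta\}\}^2}\right)\quad\text{times}.$$

**Discussion.** The algorithm does not know the gaps. They are measured against the global optimum, whereas the first phase of `Fed-SEL` pays for gaps within each client's own set. The proof is in Appendix B.

## 6 Conclusion and Future Work

Clients with private action sets can solve an MDP with the optimal number of samples and $S^{1+o(1)}$ bits, up to logarithms. Three questions remain open.

- Can $\Psi(S)$ be replaced by a power of $\log S$, and can the protocol run in polynomial time?
- How few rounds suffice at almost linear communication?
- Do the same bounds hold in the Byzantine model of [1], where honest clients that share an action set hold independent samples?

## A Proof of Theorem 1

The argument has five steps.

- **Step 1:** We show that any $n$ Euclidean points, viewed from one of them, are $O(\log n)$-dimensional up to an error controlled by a common potential (Lemma 3).
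- **Step 2:** We transfer this to $L_p$-norms and prove Lemma 1.
- **Step 3:** We prove a uniform martingale bound and deduce Lemma 2.
- **Step 4:** We analyze Algorithm 1 (Lemma 6).
- **Step 5:** We return to the MDP.

We use the following published facts.

**(F1)** A nonnegative random variable $\xi$ with a log-concave density satisfies $\mathrm{Var}\,\xi\le(\mathbb E\xi)^2$ [21].

**(F2)** Independent centered real random variables satisfy $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for $1\le p\le2$ [22].

**(F3)** Let $\gamma\ge1/2$ and $\varepsilon\le1$, and build an empirical MDP from $CH^3\varepsilon^{-2}\log(CSAH/\delta)$ samples per pair. With probability at least $1-\delta$, a policy that is $\varepsilon_0$-optimal in the empirical MDP is $(\varepsilon+9H\varepsilon_0)$-optimal in the true one [10, Theorem 1]. With the same probability, $\|\hat Q^*-Q^*\|_\infty\le\varepsilon$ [11].

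To apply (F3) when states have different numbers of actions, add self-loops of reward zero. They change no optimal value.

### Step 1: Euclidean point sets

For points $v_1,\dots,v_n$ and $I\subseteq[n]$, write $F_s(I)=\mathrm{span}\{v_i-v_s:i\in I\}$.

**Lemma 3.** *Let $v_1,\dots,v_n$ be distinct points of a finite-dimensional Euclidean space. There are $\psi\in\mathbb R^n$, vectors $\mu_s$ with $|\mu_s|\le\sqrt{2\log n}$, and sets $I_s$ with $|I_s|\le11\log n$, such that for all $s,u$,*
$$\mathrm{dist}\big(v_u-v_s,F_s(I_s)\big)\le17\log n\cdot D(s,u),\qquad D(s,u):=\psi_u-\psi_s-\langle\mu_s,v_u-v_s\rangle.$$

*Proof.* Let $G$ be a standard Gaussian vector, and consider the convex function
$$\psi\mapsto\mathbb E\max_u\big(\langle G,v_u\rangle-\psi_u\big)+\frac1n\sum_u\psi_u.$$
It is invariant under adding constants, and it is at least $\frac1n\sum_u\psi_u-\min_u\psi_u$. Hence it has a minimizer $\psi$.

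Let $\mathcal K_s$ be the convex set of values of $G$ at which $s$ attains the maximum. Ties have probability zero, so the $s$-th partial derivative is $1/n-\mathbb P(G\in\mathcal K_s)$. Thus every $\mathcal K_s$ has probability $1/n$.

Let $\mu_s$ and $\Sigma_s$ be the mean and covariance of $G$ given $G\in\mathcal K_s$. This conditional law has relative entropy $\log n$ with respect to the law of $G$. Gaussians maximize entropy for a given covariance, so the eigenvalues $\lambda_i$ of $\Sigma_s$ satisfy
$$|\mu_s|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2\log n.$$
This bounds $|\mu_s|$. Each eigenvalue below $1/2$ contributes more than $0.19$, so there are at most $11\log n$ of them. Let $E_s$ be the span of their eigenvectors.

Fix $u\ne s$. Given $G\in\mathcal K_s$, the variable $\xi=\psi_u-\psi_s-\langle G,v_u-v_s\rangle$ is nonnegative and has mean $D(s,u)>0$. It is log-concave, being an affine image of a log-concave vector. By (F1),
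$$\tfrac12\,\mathrm{dist}(v_u-v_s,E_s)^2\le\mathrm{Var}\,\xi\le D(s,u)^2.$$
So each vector $y_u=(v_u-v_s)/D(s,u)$ lies within $\sqrt2$ of $E_s$.

Project the $y_u$ orthogonally onto $E_s$. Among the projections, choose a basis of their span with maximal volume, and let $I_s$ be its index set. By Cramer's rule, the projection of any $y_u$ is a combination of this basis with coefficients $c_i\in[-1,1]$. Then $y_u-\sum_{i\in I_s}c_iy_i$ is orthogonal to $E_s$, and its length is at most $\sqrt2(1+|I_s|)\le17\log n$. Multiplying by $D(s,u)$ completes the proof. ∎

### Step 2: Proof of Lemma 1

By Hahn–Banach, there is a linear functional $\chi$ with $\chi(e_0)=1$ and $|\chi(v)|\le\|v\|/\|e_0\|$. Put $v_u=e_u-\chi(e_u)e_0$ for $u\in[n]$. By homogeneity, it suffices to treat rows $b=e_s-\sum_uP_ue_u-re_0$. For these,
$$v_s-\sum_uP_uv_u=b-\chi(b)e_0,\qquad\text{so}\qquad\Big\|v_s-\sum_uP_uv_u\Big\|\le2\|b\|.\tag{3}$$

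**A random Euclidean norm.** Let $\omega=\{(\Gamma_j,g_j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ whose intensity is Lebesgue measure times the law of $g$. Define
$$|v|_\omega^2=\sum_j\Gamma_j^{-2/p}\langle v,g_j\rangle^2.$$
If $\|v\|=1$, the expected number of $j$ with $\Gamma_j^{-1/p}|\langle v,g_j\rangle|>y$ is $y^{-p}$. Separating the terms above and below $1$ gives
$$\mathbb E|v|_\omega\le\int_1^\infty py^{-p}\,dy+\Big(\int_0^1py^{1-p}\,dy\Big)^{1/2}\le2q.\tag{4}$$
The $g_j$ span $\mathbb R^d$ almost surely, so $|\cdot|_\omega$ is almost surely a Euclidean norm.

**A reverse inequality on sparse subspaces.** Put $k_0=\lfloor11\log n\rfloor+1$. There are at most $n^{k_0+1}$ subspaces $F_s(I)$ with $|I|\le k_0$. We claim that, on an event $\mathcal G$ of probability at least $1/2$,
$$\|v\|\le O(\log^2n)\,|v|_\omega\quad\text{for all $v$ in all these subspaces.}\tag{5}$$

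Fix such a subspace $F$. Take an Auerbach basis $(f_i)$, that is, a basis of unit vectors in which every $v\in F$ has coefficients at most $\|v\|$ in absolute value. Let $R(g)=\sum_i|\langle f_i,g\rangle|$. Then $|\langle v,g\rangle|\le\|v\|R(g)$ on $F$, and $\mathbb ER(g)^p\le k_0^p$.

Take a $1/(4k_0)$-net of the unit sphere of $F$, with at most $(9k_0)^{k_0}$ points. For a net point $v$, call $g$ *good* if $|\langle v,g\rangle|\ge R(g)/(2k_0)$. The other $g$ contribute at most $2^{-p}\le1/2$ to $\mathbb E|\langle v,g\rangle|^p=1$.

So for $y\le1$, the number of $j$ with $g_j$ good and $\Gamma_j^{-1/p}|\langle v,g_j\rangle|>y$ is Poisson with mean at least $1/(2y)$. Let $1/y$ be a large constant times $\log^2n$. By a union bound, with probability at least $1/2$ every net point of every subspace has such a $j$.

Now let $v'\in F$ be a unit vector within $1/(4k_0)$ of $v$. Then
$$|\langle v',g_j\rangle|\ge|\langle v,g_j\rangle|-\frac{R(g_j)}{4k_0}\ge\tfrac12|\langle v,g_j\rangle|.$$
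Hence $|v'|_\omega\ge y/2$, which proves (5).

**Averaging the potential.** For $\omega\in\mathcal G$, apply Lemma 3 to the $v_u$ in the norm $|\cdot|_\omega$. Take $\psi^\omega$ to be the minimizer of least norm subject to $\psi_1^\omega=0$; this choice is measurable. Since $D\ge0$, we have $|\psi^\omega_u|\le\sqrt{2\log n}\,|v_u-v_1|_\omega$, so $\psi^\omega$ is integrable.

Define
$$J_0(b)=\min_{|I|\le11\log n}\ \sum_uP_u\,\mathrm{dist}_{\|\cdot\|}\big(v_u-v_s,F_s(I)\big).$$
Apply (5) on the subspaces $F_s(I_s\cup\{u\})$, and then Lemma 3. For some $L_0=O(\log^3n)$ and all $\omega\in\mathcal G$, we get
$$J_0(b)\le L_0\Big[\sum_uP_u\psi_u^\omega-\psi_s^\omega+\sqrt{2\log n}\,\Big|v_s-\sum_uP_uv_u\Big|_\omega\Big].$$
Set $\phi_0=0$ and $\phi_u=-L_0\,\mathbb E[\psi^\omega_u\mid\mathcal G]$. Take expectations given $\mathcal G$, and use (3) and (4). For a suitable $C_1$, this gives
$$0\le J_0(b)\le\langle b,\phi\rangle+L\|b\|=J(b).$$

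**Sampling.** Let $I$ attain $J_0=J_0(b)$. Let $\zeta_u$ be a vector of least norm in $v_s-v_u+F_s(I)$. By (3), $b=b^0+\sum_uP_u\zeta_u$, where $b^0$ is supported on $I\cup\{s,0\}$. Each $\zeta_u$ is supported on $I\cup\{s,0,u\}$.

If $J_0=0$, take $\hat b=b$. Otherwise draw $k$ independent indices, choosing $u$ with probability $P_u\|\zeta_u\|/J_0$. Let $\hat b$ be $b^0$ plus the average of the corresponding vectors $J_0\zeta_u/\|\zeta_u\|$.

This vector is unbiased and has the stated sparsity. Each sampled vector differs from its mean by at most $2J_0$ in norm, so $\|\hat b-b\|\le2J_0$. Applying (F2) for each fixed $g$ gives $\mathbb E\|\hat b-b\|^p\le2k^{1-p}(2J_0)^p\le8k^{1-p}J_0^p$. ∎

### Step 3: Uniform concentration and the proof of Lemma 2

Write $\mathbf e_1,\dots,\mathbf e_m$ for the standard basis of $\mathbb R^m$.

**Lemma 4.** *For every admissible transcript, $z\in\mathcal Z$, $v\in\mathbb R^d$ and $j\le m$,*
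$$|\langle v,X_tz\rangle|\le(v^\top M_t^{-1}v)^{1/2}\qquad\text{and}\qquad\sum_t|Y_t\mathbf e_j|^2\le2\beta^2.$$
*In particular, $Y_tz\in[-1,1]^2$.*

*Proof.* The matrices $M_t$ increase, so $w_j^\top M_t^{-1}w_j\le\beta^2$ whenever $j\le d+2t-2$. The first bound follows from Cauchy–Schwarz and $B\beta\le1$.

Let $Z_t$ be the matrix with columns $\tilde b_t,\tilde b'_t$. By the Woodbury identity,
$$M_t^{-1}-M_{t+1}^{-1}=M_t^{-1}Z_t\big(I+Z_t^\top M_t^{-1}Z_t\big)^{-1}Z_t^\top M_t^{-1}\succeq\frac{M_t^{-1}Z_tZ_t^\top M_t^{-1}}{1+2\beta^2}.$$
If $j\le d+2t-2$, then $Y_t\mathbf e_j=Z_t^\top M_t^{-1}w_j$, so $|Y_t\mathbf e_j|^2\le2w_j^\top(M_t^{-1}-M_{t+1}^{-1})w_j$. Otherwise $Y_t\mathbf e_j=0$. The sum over $t$ telescopes. ∎

Consider a random admissible transcript adapted to some filtration. We write $\mathbb E_{t-1}$ for conditional expectation over the pair sent in round $t$, with $z$ held fixed.

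**Lemma 5.** *Let $h$ be 4-Lipschitz on $[-1,1]^2$ with $h(0)=0$. Put $\mathcal M(z)=\sum_t\big(h(Y_tz)-\mathbb E_{t-1}h(Y_tz)\big)$. For a suitable absolute constant $C_2$,*
$$\mathbb E\sup_{z\in\mathcal Z}\mathcal M(z)\le C_2B\beta\log^2T=0.001.$$

*Proof.* Define the random quadratic form $Q(z)=\sum_t\big(|Y_tz|^2+\mathbb E_{t-1}|Y_tz|^2\big)$, and let $\bar Q=\max_jQ(B\mathbf e_j)$.

*Size of $\bar Q$.* Fix $j$ and let $\xi_t=|Y_t\mathbf e_j|^2/(2\beta^2)$, so that $\sum_t\xi_t\le1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_t(\frac12\mathbb E_{t-1}\xi_t-\xi_t)$ is a supermartingale. Hence $\mathbb E\exp(\frac12\sum_t\mathbb E_{t-1}\xi_t)\le e$. Summing over $j$ and using Jensen's inequality gives $\mathbb E\bar Q=O(B^2\beta^2\log m)$.

*Increments.* All real $x$ satisfy $e^{x-x^2/2}\le1+x+x^2/2$. So for martingale differences $D_t$ and any $\eta>0$,
$$\mathbb E\exp\Big(\eta\sum_tD_t-\frac{\eta^2}2\sum_t\big(D_t^2+\mathbb E_{t-1}D_t^2\big)\Big)\le1.$$
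Together with the Lipschitz bound, this gives, for fixed $z,z'\in\mathcal Z$,
$$\mathbb E\exp\big(\eta(\mathcal M(z)-\mathcal M(z'))-24\eta^2Q(z-z')\big)\le1.\tag{6}$$

*Chaining.* Let $\mathcal Z_i$ consist of all averages of $2^i$ vectors from $\{0,\pm B\mathbf e_j\}$, and let $\mathcal Z_{-1}=\{0\}$. Then $|\mathcal Z_i|\le(2m+1)^{2^i}$.

Each $z\in\mathcal Z$ is the mean of a random element of $\{0,\pm B\mathbf e_j\}$. Averaging $2^i$ independent copies shows that some $z_i\in\mathcal Z_i$ has $Q(z-z_i)\le2^{-i}\bar Q$. With $z_{-1}=0$, it follows that $Q(z_i-z_{i-1})\le6\cdot2^{-i}\bar Q$.

Sum (6) over $\mathcal Z_i\times\mathcal Z_{i-1}$ with $\eta=2^i/(B\beta)$, and apply Jensen's inequality. This gives
$$\mathbb E\sup_z\big(\mathcal M(z_i)-\mathcal M(z_{i-1})\big)\le2B\beta\log(2m+1)+\frac{144\,\mathbb E\bar Q}{B\beta}=O(B\beta\log m).$$
At $i=\lceil\log_2T\rceil$, Cauchy–Schwarz gives $|\mathcal M(z)-\mathcal M(z_i)|\le4\sqrt{2TQ(z-z_i)}\le6\sqrt{\bar Q}$. Adding the $O(\log T)$ levels and using $m\le3T$ proves the lemma. ∎

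*Proof of Lemma 2.* Since $p\le4/3$, the function $f$ is 4-Lipschitz on $[-1,1]^2$. Choose a finite net of $\mathcal Z$ so fine that moving any $z$ to its nearest net point changes every possible $f(Y_tz)$ by at most $0.001/T$.

Consider the following finite zero-sum game. One player picks an admissible transcript. The other picks a map from transcript prefixes to net points $z_t$, and pays
$$\max_{z\in\mathcal Z}\sum_tf(Y_tz)-\sum_tf(Y_tz_t).$$
Against a given distribution on transcripts, the second player can choose $z_t$ to maximize $\mathbb E_{t-1}f(Y_tz)$ over the net. By Lemma 5, the expected payment is then at most $0.002$.

By the minimax theorem, one mixed strategy achieves this against every transcript. Let $\nu_t$ be the law of its choice on the given prefix. ∎

### Step 4: Analysis of Algorithm 1

**Lemma 6.** *Algorithm 1 always uses $O\big(T(k+\log n)\ell\big)$ bits per link. If the rows have margin $\rho$, it fails with probability at most $1/2$.*

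*Proof.* **The messages.** The scaling in line 3 gives $J(b_t)\le2L\kappa$. By Lemma 4 and (1), $\|v\|_{(t)}\le(1+2\kappa/\sigma)|v|$. Rounding therefore changes a vector by at most $\kappa/500$ in the norm (1).

Since $q(p-1)=p$, we have $k^{1-p}\le(4000L)^{-p}$. Lemma 1 now yields
$$\|\tilde b_t\|_{(t)}\le6L\kappa,\qquad\mathbb E_{t-1}\tilde b_t=b_t,\qquad\mathbb E_{t-1}\|\tilde b_t-b_t\|_{(t)}^p\le\kappa^p/144,\tag{7}$$
and the same holds for $\tilde b'_t$.

By (1), $|\tilde b_t|_t\le6L\sigma=\beta$, so the transcript is admissible. Each entry is a multiple of $\iota$ of size at most $\Lambda$. An entry and its index take $O(\ell)$ bits, which proves the first claim.

**Truncation.** Call round $t$ *long* if $|b_t|\ge\sigma\Lambda/4$. Let $\mathcal O$ be the event that a long round occurs. For the analysis, stop after the first long round, or when the algorithm ends, and pad the transcript with zero vectors.

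Let $\tau$ be the number of rounds in which a cut is sent before this stop. Failure implies $\mathcal O$ or $\tau=T$. We will bound
$$\mathcal V=\mathbb E\max_{z\in\mathcal Z}\sum_tf(Y_tz)$$
from both sides.

**Upper bound on $\mathcal V$.** Fix a round $t\le\tau$. Put $\theta=\langle b_t,\phi_t\rangle/L$ and $\eta_t=|b_t|_t/\sigma\in[0,1]$. We bound the three terms of $\mathbb E_{t-1}\mathbb E_{z\sim\nu_t}f(Y_tz)$.

- The first is at most $-\kappa^{p-1}\theta/12$, because $\langle b_t,x_t\rangle\le0$.
- The second is at most $2^p\kappa^p/144\le\kappa^p/48$, by (7).
- The third is at most $-\frac16\big(\|b_t\|_{(t)}^p-\kappa^p\eta_t^p\big)$, by Jensen's inequality and (1).

Since $J(b_t)\ge0$, we have $\theta\ge-\|b_t\|_{(t)}\ge-\kappa$. Also, $\theta=\kappa$ or $\|b_t\|_{(t)}=\kappa$. In both cases,
$$-\frac{\kappa^{p-1}\theta}{12}-\frac{\|b_t\|_{(t)}^p}6\le-\frac{\kappa^p}{12}.$$
Using $\eta_t^p\le\eta_t\le\frac18+2\eta_t^2$ and $\kappa^p=1/T$, we obtain
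$$\mathbb E_{t-1}\mathbb E_{z\sim\nu_t}f(Y_tz)\le\frac1T\Big(-\frac1{24}+\frac{\eta_t^2}3\Big),\qquad\eta_t^2=\frac{b_t^\top M_t^{-1}b_t}{\sigma^2}+\frac{|b_t|^2}{\sigma^2\Lambda^2}.\tag{8}$$
The last fraction is at most $1/16$, except in a long round, where it is at most $1$.

Next,
$$\log\det M_{t+1}-\log\det M_t\ge\log\big(1+\tilde b_t^\top M_t^{-1}\tilde b_t\big)\ge\tfrac12\tilde b_t^\top M_t^{-1}\tilde b_t,$$
and $M_{T+1}\preceq(1+2T\Lambda^2)I$. By Jensen's inequality,
$$\mathbb E\sum_{t\le\tau}b_t^\top M_t^{-1}b_t\le2d\log(1+2T\Lambda^2).$$
Summing (8) and applying Lemma 2 gives
$$\mathcal V\le0.002-\frac{\mathbb E\tau}{48T}+\frac1{3T}+\frac{2d\log(1+2T\Lambda^2)}{3\sigma^2T}.\tag{9}$$

**Lower bound on $\mathcal V$.** Let $x^*$ be a unit vector that witnesses the margin. Define
$$z^*=c^*\big(x^*/\beta,\ \langle\tilde b_1,x^*\rangle,\ \langle\tilde b'_1,x^*\rangle,\ \dots,\ \langle\tilde b'_T,x^*\rangle\big),$$
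where the random scalar $c^*>0$ makes $\|z^*\|_p=1$. By Hölder's inequality, $z^*\in\mathcal Z$. By the definition of $M_t$, we have $X_tz^*=c^*x^*$ for every $t$. Lemma 4 therefore gives
$$0\le c^*\langle b_t,x^*\rangle\le1\qquad(t\le\tau).\tag{10}$$

Let $h(y,y')=f(y,y')-\frac16(|y|^p+|y'|^p)$, which is also 4-Lipschitz on $[-1,1]^2$. Suppose $\xi,\xi'$ are i.i.d. with mean $y\in[0,1]$. Then
$$\mathbb E|\xi|^p\le2\big(y^p+\mathbb E|\xi-y|^p\big)\le2\big(y+\mathbb E|\xi-\xi'|^p\big).$$
Hence $\mathbb Eh(\xi,\xi')=y+\mathbb E|\xi-\xi'|^p-\frac12\mathbb E|\xi|^p\ge0$.

Thus, for $t\le\tau$, the function $z\mapsto\mathbb E_{t-1}h(Y_tz)$ is nonnegative wherever $\langle b_t,X_tz\rangle\in[0,1]$. By (10), it is nonnegative at $z^*$. For $t>\tau$ it vanishes. The point $z^*$ depends on the whole transcript, but Lemma 5 is uniform in $z$. Applying that lemma to $-h$ gives
$$\mathbb E\sum_th(Y_tz^*)\ge-0.001.$$

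The entries of $Y_1z^*,\dots,Y_Tz^*$ are exactly the last $2T$ entries of $z^*$. Therefore
$$\sum_tf(Y_tz^*)=\sum_th(Y_tz^*)+\frac16\sum_{j>d}|z_j^*|^p.$$

On $\mathcal O$, (10) and the margin give $c^*\le4/(\rho\sigma\Lambda)=\beta/(2\sqrt d)$. The first $d$ entries of $z^*$ then have $\ell_p$-norm at most $1/2$, so $\sum_{j>d}|z^*_j|^p\ge1/2$. Hence
$$\mathcal V\ge\mathbb P(\mathcal O)/12-0.001.\tag{11}$$

**Conclusion.** Combining (9) and (11),
$$\mathbb P(\text{fail})\le\mathbb P(\mathcal O)+\frac{\mathbb E\tau}T\le0.144+\frac{16}T+\frac{32d\log(1+2T\Lambda^2)}{\sigma^2T}.$$
We have $\sigma^{-2}=O(L^2T^{2/q}\log^4T)$ and $T^{1-2/q}\ge C_3dL^2\ell^5$. Both $\log T$ and $\log\Lambda$ are $O(\ell+\log C_3)$. So the last two terms are $O\big((1+\log C_3)^5/C_3\big)$, and the total is below $1/2$ when $C_3$ is large. ∎

### Step 5: Completing the proof

Let $\hat V^*$ and $\hat Q^*$ be the optimal values of the empirical MDP. Let $\bar V$ be the average of $\hat V^*$ over the states. All vectors used in Algorithm 2 are Bellman rows; for $e_0$, take $P_s=1$ and $r=-1$. Their Euclidean norms are at most $2H$.

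**Returned points are valid.** Suppose Algorithm 1 returns $x$. Then $x_0>0$, and $W(s)=(x_s-x_n)/x_0$ satisfies every empirical Bellman inequality. Hence $W\ge\hat V^*$. The average of $W$ is below $U$.

**Large guesses succeed.** Suppose $U\ge\bar V+2\varepsilon'$. Take $x_0=1$, $x_n=0$ and $x_s=\hat V^*(s)+\varepsilon'$. Every row has inner product at least $\varepsilon'/H$ with $x$, and $|x|\le3SH$. So the rows have margin $\rho$. By Lemma 6, with probability at least $1-\delta/2$, every bisection step with such a $U$ succeeds.

On this event, the lower end of the interval stays at most $\bar V+2\varepsilon'$. The average of $W$ never exceeds the upper end, and the final interval has length at most $\varepsilon'$. Since $W\ge\hat V^*$, we conclude that
$$0\le W-\hat V^*\le3S\varepsilon'.\tag{12}$$

**Consistency.** Phase III selects actions that are greedy for $W$ to within $3\varepsilon'$. By (12), $\hat Q^*(s,\pi(s))\ge\hat V^*(s)-6S\varepsilon'$ at every state. So $\pi$ is $\varepsilon_0$-optimal in the empirical MDP, with $\varepsilon_0=6SH\varepsilon'=\varepsilon/(18H)$.

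Applying (F3) with $\varepsilon/2$ and $\delta/2$ proves consistency, with the stated number of samples. If the laws are known, take $\hat P=P$ and skip (F3). No other step uses finiteness of the action sets.

**Communication.** Our choice of $q$ gives
$$T\le d\,e^{O(\log d/q)}L^4\ell^{10}\qquad\text{and}\qquad k=e^{O(q\log\log d)}.$$
By Lemma 6, one run therefore costs at most $S\Psi(S)\log^{11}(2H/\varepsilon)$ bits per link. There are at most $K\lceil\log_2(2K/\delta)\rceil$ runs.

We always have $0\le W\le SH$, so Phase III adds $O(S\log(SH/\varepsilon))$ bits. Enlarging $C$ gives (2). ∎

## B Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* As long as the optimal actions survive, the restricted MDP has the same $V^*$, and the same $Q^*$ on its actions.

Consider epoch $j$. By (F3) and (12), except with probability $\delta/(2j^2)$, we have
$$\|\hat Q^*-Q^*\|_\infty\le2^{-j}\qquad\text{and}\qquad\|W-\hat V^*\|_\infty\le2^{-j}.$$
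These failure probabilities sum to less than $\delta$.

When the two bounds hold, the statistic in line 2 is within $4\cdot2^{-j}$ of $\Delta(s,a)$. So no optimal action is discarded, and every action with $\Delta(s,a)>8\cdot2^{-j}$ is. The algorithm therefore stops with the optimal policy after $O(\log(2/\Delta))$ epochs.

Epoch $j$ samples each surviving action $O\big(4^jH^3\log(SAHj/\delta)\big)$ times. Summing until that action is discarded, or the algorithm stops, gives the sample bound. Summing (2) over the epochs, with $O(S)$ bits per epoch for line 3, gives the bit bound after enlarging $C$. ∎

*Proof of Proposition 1.* Make every state absorbing. At state $s$, give the chosen client one action, whose reward is an independent uniform bit $\xi_s$. Give another client one action with reward $1/2$.

A wrong choice at any state loses $H/2\ge1>\varepsilon$. So the server's output determines all $S$ bits with probability at least $1-\delta$. Information about these bits reaches the server only through the chosen client's link. By Fano's inequality, that link must convey at least $(1-\delta)S-1$ bits. ∎
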